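# Learning Protection-Level Rules from Censored Sales: Sign Umbrellas and Optimal Regret for Realizable Rule Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager repeatedly allocates a divisible capacity $C$ among $N$ demand classes that book in order of increasing fare, and records only sales. We let the demand distributions change from season to season, and we let the manager observe a covariate before each season. Within a season, demands are independent across classes and the highest-fare demand has no atoms. No model of demand is assumed. The manager instead has a finite class $\Pi$ of rules, one of which maps each covariate to the optimal protection levels of Brumelle and McGill. We give an algorithm whose expected regret over $T$ seasons, against a manager who knows every season's distributions, is at most $6f_1C\sqrt{T\ln|\Pi|}$, where $f_1$ is the highest fare. The bound contains neither $N$ nor any property of the distributions. In the worst case over rule classes it is optimal up to a constant factor, even if demand is uncensored. The proof replaces the concave umbrella of Huh and Rusmevichientong, whose gradient is estimated with bias, by a *sign umbrella* that is estimated from sales without bias. We also treat misspecified classes, parametric classes and switching levels under a density bound, and faster rates under a growth condition.

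## 1 Introduction

The standard way to control a single resource, such as the seats on a flight, is to protect nested amounts of capacity for the higher fares. When low fares book first and demands are independent, Brumelle and McGill (1993) characterize the optimal protection levels by the probabilities of certain fill events. Using their conditions requires a demand distribution for every class. These are hard to estimate, because requests for a closed class go unrecorded.

Van Ryzin and McGill (2000) proposed adjusting the levels directly from sales, and Kunnumkal and Topaloglu (2009) developed a method for discrete demand. Huh and Rusmevichientong (2006, 2014) obtained regret of order $\sqrt T$ over $T$ seasons. They bound the non-concave revenue function from below by a *concave umbrella* with the same maximum, and apply stochastic gradient ascent to the umbrella. The umbrella is defined in terms of the unknown optimal levels, so its gradient estimates are biased. The error in each level feeds into the next, and the constant in the regret bound grows like $(2+MC)^N$, where $M$ bounds the demand densities.

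These papers assume that all seasons are statistically identical. In practice, demand depends on the day of the week, the time of year and the state of the market. The object to be learned is then a *rule* that maps such covariates to protection levels. With two classes, the optimal level is a conditional quantile, and it can be learned by quantile regression without modeling the rest of the distribution. Ban and Rudin (2019) take this approach to the newsvendor problem, and Ding et al. (2024) study feature-based inventory control with censored demand. We ask whether a rule for $N$ nested levels can be learned from censored sales as quickly as a rule for one quantile.

Our first contribution is a positive answer (Theorem 1). Suppose that demands are independent across classes, that the highest-fare demand has no atoms, and that a finite class $\Pi$ contains a rule giving the Brumelle–McGill levels in every season. Then our Median Revenue Management (MRM) Algorithm has regret at most $6f_1C\sqrt{T\ln|\Pi|}$. The distributions may otherwise be chosen by an adversary, and the algorithm performs no forced exploration. Theorem 2 gives a matching worst-case lower bound for uncensored demand. Thus, for a rule class of a given size, censoring and additional fare classes together cost at most a constant factor.

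Our second contribution is the inequality behind this result (Theorem 7). A concave umbrella bounds the lost revenue by the inner product of a gradient with the displacement $y^*-y$ from the optimal levels. We bound it by the inner product of an *observable* vector with the *signs* of that displacement. Errors in different levels still interact, but they no longer compound.

Our third contribution consists of three extensions (Section 7). Under a density bound, we cover Lipschitz parametric classes, and we track switching levels in polynomial time. For identical seasons, the tracking result replaces the factor $(2+MC)^N$ by $\sqrt N$ times a logarithmic factor. Under a growth condition, a variant of the algorithm has regret that does not grow with $T$ for realizable finite classes. Table 1 summarizes the main comparison.

**Table 1: Regret guarantees for capacity allocation with censored demand.**

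| | Seasons | Requirement | Regret |
|---|---|---|---|
| Huh and Rusmevichientong (2006) | identical | bounded densities | $O(\sqrt T)$, exponential in $N$ |
| Agarwal et al. (2023) | identical | finite supports | $\tilde O(\sqrt T)$, polynomial in $N$ and the support size |
| Theorem 1 | changing, with covariates | atomless top class, realizable finite $\Pi$ | $6f_1C\sqrt{T\ln\lvert\Pi\rvert}$ |

Recent work on related problems estimates a fixed collection of distributions and optimizes optimistically. Agarwal et al. (2023) do so for monotone stochastic problems, including the present one. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) sharpen that approach under semi-bandit feedback, and Han et al. (2026) obtain near-optimal rates for multi-period inventory control with censored demand. In our model a distribution may never recur, so these methods do not apply. General reinforcement learning does not supply our result either: there, knowing a class that contains the optimal policy can still leave a sample complexity exponential in the horizon (Du et al. 2020).

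Several of our ingredients have precedents. Playing a weighted median and reweighting its two sides goes back to Horstein (1963), and related updates are used in contextual search by Liu et al. (2021) and Paes Leme et al. (2022). Our upper bound on revenue is in the spirit of the dual bounds of Brown et al. (2010). It uses a stopping time with a prescribed distribution, as studied by Beiglböck et al. (2018). Our comparison of two such stopping times resembles the uniqueness argument of Loynes (1970) for barriers. To our knowledge, the sign umbrella and the resulting regret bounds are new.

Section 2 states the model and the main results. Section 3 records a fact about weighted medians. Section 4 constructs the sign umbrella, and Section 5 presents and analyzes the algorithm. Section 6 compares it with the earlier adaptive algorithms, Section 7 gives the extensions, and Section 8 concludes.

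## 2 Problem Formulation and the Main Result

There are $N\ge2$ classes with fares $f_1>\dots>f_N>0$. Class $N$ arrives first and class $1$ last. Each season starts with capacity $C$, and unsold capacity perishes. Season $t$ proceeds as follows.

1. Nature selects a covariate $\omega^t$ from an arbitrary set $\Omega$, and distributions for the nonnegative demands $D_1^t,\dots,D_N^t$. These choices may depend on everything that happened in earlier seasons.
2. The manager observes $\omega^t$ and chooses levels $0=\bar y_0\le\bar y_1\le\dots\le\bar y_{N-1}\le\bar y_N=C$.
3. Starting from $x_N=C$, class $j$ buys $u_j=\min\{D_j^t,\,x_j-\bar y_{j-1}\}$ units and leaves $x_{j-1}=x_j-u_j$.
4. The manager earns $\sum_jf_ju_j$ and observes only $u_1,\dots,u_N$.

**Assumption 1.** Given the past and nature's choices, $D_1^t,\dots,D_N^t$ are independent, and $D_1^t$ has no atoms.

When discussing a single season, we drop $t$ and condition on the past and on nature's choices. Let $R(\bar y)$ be the expected revenue of the levels $\bar y$. A *booking policy* is any way of choosing sales $u_j\in[0,D_j]$ with $\sum_ju_j\le C$ in which $u_j$ depends only on $D_N,\dots,D_j$ and on independent randomization. Let $R^*$ be the supremum of expected revenue over booking policies, which may use the true distributions. The regret is
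$$\mathrm{Reg}_T=E\sum_{t=1}^T\big[R_t^*-R_t(\bar y^t)\big].$$

We write $a\wedge b=\min\{a,b\}$, coordinatewise for vectors. Let $S_j=D_1+\dots+D_j$ and $S_0=0$. For $z\in[0,\infty)^{N-1}$, define the *shortfall class*
$$\tau(z)=\min\{1\le j<N: S_j<z_j\},$$
with $\tau(z)=N$ if there is no such $j$. The event $\{\tau(z)>j\}$ is the $j$th fill event. Put $f_{N+1}=0$ and
$$q_j=(f_j-f_{j+1})/f_1,\qquad j=1,\dots,N.$$
Then $q$ is a probability vector, and the Brumelle–McGill conditions on a vector $y^*$ read
$$P\{\tau(y^*)=j\}=q_j,\qquad j=1,\dots,N. \tag{1}$$
Under Assumption 1 no $S_j$ with $j\ge1$ has an atom, so (1) can be solved one coordinate at a time. The truncated vector $y^*\wedge C$ is optimal, as Lemma 5 also shows.

A *rule* is a map $\pi:\Omega\to[0,C]^{N-1}$. A class $\Pi$ of rules is *realizable* if it contains a fixed rule $\pi$ such that, in every season, $\pi(\omega^t)=y^{*t}\wedge C$ for some solution $y^{*t}$ of (1). To measure departures from realizability, define the *misfit* of $v\in[0,C]^{N-1}$ by
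$$e(v)=\inf_{z:\,z\wedge C=v}\ \frac12\sum_{j=1}^N\big|P\{\tau(z)=j\}-q_j\big|.$$

**Theorem 1.** *Suppose Assumption 1 holds, and let $\Pi$ be a finite class of at least two rules. The MRM Algorithm, which is given $\Pi$, $T$, $C$ and the fares, satisfies*
$$\mathrm{Reg}_T\le 6f_1C\sqrt{T\ln|\Pi|}+6f_1C\,\min_{\pi\in\Pi}E\sum_{t=1}^Te_t\big(\pi(\omega^t)\big).$$
*In particular, if $\Pi$ is realizable, then $\mathrm{Reg}_T\le6f_1C\sqrt{T\ln|\Pi|}$.*

**Theorem 2.** *Let $N\ge2$, $f_2=f_1/2$ and $T\ge k\ge1$. There is a class $\Pi$ of $2^k$ rules with the following property. For every algorithm, even one that observes uncensored demands, there is an instance that satisfies Assumption 1, in which $\Pi$ is realizable and*
$$\mathrm{Reg}_T\ge \frac{f_1C}{192}\sqrt{T\ln|\Pi|}.$$

Theorem 1 is proved in Section 5.3 and Theorem 2 in Appendix A. If each level has its own free parameters, then $\ln|\Pi|$ grows with $N$. Theorem 1 shows that in the realizable case there is no further dependence on $N$.

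## 3 Online Learning with Weighted Medians: Preliminaries

Let $v,y\in[0,C]^{N-1}$. We call $\sigma\in[-1,1]^{N-1}$ a *sign vector of $v$ at $y$* if

- $\sigma_j=1$ whenever $v_j>y_j$,
- $\sigma_j=-1$ whenever $v_j<y_j$, and
- $\sigma_j\ge0$ whenever $v_j=y_j=C$.

Let $p$ be a strictly positive probability vector on $\Pi$, and fix $\omega$. The *weighted median* $y_j$ is the smallest number such that $p\{\pi:\pi_j(\omega)\le y_j\}\ge1/2$. Let $p_-$, $p_0$ and $p_+$ be the total weights of the rules below, at and above $y_j$. Give these rules the values
$$\sigma_j(\pi)=-1,\qquad \sigma_j(\pi)=\frac{p_--p_+}{p_0},\qquad \sigma_j(\pi)=1,$$
respectively. Here $p_0>0$. Since $p_-,p_+\le1/2$, the middle value lies in $[-1,1]$. It is nonnegative when $y_j=C$, because then $p_+=0$. Hence $\sigma(\pi)$ is a sign vector of $\pi(\omega)$ at $y$, and
$$\sum_\pi p(\pi)\,\sigma(\pi)=0. \tag{2}$$
We call these the *balanced signs*. The next lemma is the usual analysis of exponential weights.

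**Lemma 3.** *Fix $\eta>0$. In round $t$, let $\sigma^t(\pi)$ be the balanced signs for $p^t$ and $\omega^t$, let $H^t$ be any vector with $\|H^t\|_1\le G$, and let*
$$p^{t+1}(\pi)\propto p^t(\pi)\exp\big(\eta\langle\sigma^t(\pi),H^t\rangle\big).$$
*Then, for every $\pi$,*
$$\sum_{t=1}^T\langle\sigma^t(\pi),H^t\rangle\le\frac1\eta\ln\frac1{p^1(\pi)}+\frac{\eta G^2T}2.$$

*Proof.* When $\pi$ is drawn from $p^t$, the quantity $\langle\sigma^t(\pi),H^t\rangle$ lies in $[-G,G]$, and it has mean zero by (2). By Hoeffding's lemma, each normalizing constant is at most $\exp(\eta^2G^2/2)$. The claim follows from $p^{T+1}(\pi)\le1$. ∎

## 4 A Dual Bound on the Revenue and the Sign Umbrella

This section concerns one season. Fix $y\in[0,C]^{N-1}$, not necessarily monotone, and set
$$\bar y_j=\max\{y_1,\dots,y_j\},\qquad\bar y_0=0,\qquad\bar y_N=C.$$
Because $S_j$ is nondecreasing in $j$, we have $\tau(y)=\tau(\bar y)$.

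### 4.1 The Dual Bound

For $1\le k\le N$, let
$$m_k=\max_{0\le i<k}(\bar y_i-S_i).$$
The term $i=0$ shows that $m_k\ge0$. Also, $m_k=0$ whenever $k\le\tau(y)$.

**Lemma 4.** *Under the levels $\bar y$, for every $k$,*
$$x_k\ge\bar y_k\qquad\text{and}\qquad u_1+\dots+u_k=\min\{S_k,\ x_k-m_k\}.$$

*Proof.* We have $x_N=\bar y_N$ and $x_{j-1}=\max\{x_j-D_j,\bar y_{j-1}\}$, which gives the first claim. Unrolling this recursion gives $x_0=\max\{x_k-S_k,m_k\}$. The sales of classes $1,\dots,k$ total $x_k-x_0$. ∎

The next lemma replaces the fares by a lottery. Suppose that every unit sold to classes $1,\dots,\kappa$ pays $f_1$ and all other units pay nothing, where $\kappa=\tau(y^*)$. Whether class $j$ pays depends only on demands that arrive after it. The lottery is therefore fair for every booking policy, and it reduces revenue to a count of units sold.

**Lemma 5.** *Let $z\in[0,\infty)^{N-1}$ and $\kappa=\tau(z)$. Let $\rho=\frac12\sum_j|P\{\kappa=j\}-q_j|$, and define*
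$$L=(S_\kappa\wedge C-\bar y_\kappa)^++m_\kappa.$$
*Then $R^*-R(\bar y)\le f_1E[L]+2f_1C\rho$.*

*Proof.* Consider any booking policy. The event $\{\kappa\ge j\}$ is determined by $D_1,\dots,D_{j-1}$, so it is independent of $u_j$. Thus
$$f_1E\sum_{j\le\kappa}u_j=\sum_jf_1P\{\kappa\ge j\}\,E[u_j].$$
Since $\sum_{i\ge j}q_i=f_j/f_1$, we have $|f_1P\{\kappa\ge j\}-f_j|\le f_1\rho$. Together with $\sum_ju_j\le C$, this gives
$$\Big|E\sum_jf_ju_j-f_1E\sum_{j\le\kappa}u_j\Big|\le f_1C\rho. \tag{3}$$
Every policy has $\sum_{j\le\kappa}u_j\le S_\kappa\wedge C$. Hence $R^*\le f_1E[S_\kappa\wedge C]+f_1C\rho$.

For the policy with levels $\bar y$, Lemma 4 gives
$$S_\kappa\wedge C-\sum_{j\le\kappa}u_j\le(S_\kappa\wedge C-\bar y_\kappa+m_\kappa)^+\le L.$$
Applying (3) to this policy gives $R(\bar y)\ge f_1E[S_\kappa\wedge C-L]-f_1C\rho$. Subtracting completes the proof. ∎

If $z=y^*$ and $y=y^*\wedge C$, then $\rho=0$ and $L=0$. This recovers the optimality of the Brumelle–McGill levels, and shows that $R^*=f_1E[S_{\tau(y^*)}\wedge C]$.

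### 4.2 The Sign Umbrella

The loss $L$ involves $\kappa$, which the manager cannot observe. We now bound $L$ by a function of $\kappa$ minus the same function of $\tau(y)$. This is useful because (1) tells us the *distribution* of $\kappa$, even though its value is unknown.

Fix $z$ and a sign vector $\sigma$ of $z\wedge C$ at $y$. Write $\kappa=\tau(z)$ and $\tau=\tau(y)$. Three facts hold on every demand path.

- **(F1)** If $\tau<\kappa$, then $\sigma_\tau=-1$. Indeed, $z_\tau\le S_\tau<y_\tau$.
- **(F2)** If $\kappa<N$ and $S_\kappa\ge y_\kappa$, then $\sigma_\kappa\ge0$, and $\sigma_\kappa=1$ provided $y_\kappa<C$. Indeed, $y_\kappa\le S_\kappa<z_\kappa$. The hypothesis holds whenever $\kappa<\tau$.
- **(F3)** If $\kappa<\tau$ and $y_\kappa=C$, then $\tau=N$. Indeed, $S_j\ge C$ for all $j\ge\kappa$.

Define the weights
$$w_j=2C-\bar y_j-\bar y_{j-1}\quad(1\le j<N),\qquad w_N=0.$$
They lie in $[0,2C]$ and satisfy
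$$w_i-w_k\ge(\bar y_k-\bar y_i)+(\bar y_{k-1}-\bar y_{i-1}),\qquad 1\le i<k\le N. \tag{4}$$
This is an equality for $k<N$. For $k=N$ it follows from $\bar y_{N-1}\le C$. Both terms on the right are nonnegative.

**Lemma 6.** *Let $a_j=\sigma_jw_j$ for $j<N$, and let $a_N=0$. On every demand path, $L\le a_\kappa-a_\tau$.*

*Proof.* We consider three cases.

*Case $\kappa=\tau$.* Here $m_\kappa=0$ and $S_\kappa\wedge C\le\bar y_\kappa$. Both sides are zero.

*Case $\kappa<\tau$.* Again $m_\kappa=0$. If $y_\kappa=C$, then $L=0$, while $a_\kappa\ge0=a_\tau$ by (F2) and (F3). If $y_\kappa<C$, then $\sigma_\kappa=1$ by (F2). Since $S_\kappa\wedge C\le S_\tau\wedge C\le\bar y_\tau$, inequality (4) gives
$$a_\kappa-a_\tau\ge w_\kappa-w_\tau\ge\bar y_\tau-\bar y_\kappa\ge L.$$

*Case $\tau<\kappa$.* By (F1), $-a_\tau=w_\tau$. For $i<\tau$ we have $\bar y_i-S_i\le0$. For $\tau\le i<\kappa$ we have $S_i\ge S_{\tau-1}\ge\bar y_{\tau-1}$. Therefore
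$$m_\kappa\le\bar y_{\kappa-1}-\bar y_{\tau-1}\le w_\tau-w_\kappa.$$
If $S_\kappa\wedge C\le\bar y_\kappa$, then $L=m_\kappa\le w_\tau-w_\kappa\le a_\kappa-a_\tau$. Otherwise $\kappa<N$ and $y_\kappa<S_\kappa\wedge C$, so $\sigma_\kappa=1$ by (F2). In that case
$$L\le(C-\bar y_\kappa)+m_\kappa\le w_\kappa+w_\tau=a_\kappa-a_\tau.\qquad∎$$

The *sign umbrella* is the random vector $H(y)$ with coordinates
$$H_j(y)=f_1w_j\big(q_j-\mathbf 1[\tau(y)=j]\big),\qquad 1\le j<N. \tag{5}$$
It does not involve $y^*$, and $\|H(y)\|_1\le4f_1C$ for every $N$.

**Theorem 7.** *Suppose the demands are independent. For all $v,y\in[0,C]^{N-1}$ and every sign vector $\sigma$ of $v$ at $y$,*
$$R^*-R(\bar y)\le\big\langle\sigma,E[H(y)]\big\rangle+6f_1C\,e(v).$$

*Proof.* Take any $z$ with $z\wedge C=v$, and let $\kappa$ and $\rho$ be as in Lemma 5. All the $a_j$ lie in $[-2C,2C]$, so $E[a_\kappa]\le\sum_ja_jq_j+4C\rho$. By Lemmas 5 and 6,
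$$R^*-R(\bar y)\le f_1\Big(\sum_ja_jq_j-E[a_\tau]\Big)+6f_1C\rho.$$
The first term on the right equals $\langle\sigma,E[H(y)]\rangle$ and does not depend on $z$. Take the infimum over $z$. ∎

**Example 1.** Let $N=2$ and $v=y_1^*<C$. Theorem 7 becomes
$$R^*-R(y_1)\le(2C-y_1)\,\big|f_1P\{D_1\ge y_1\}-f_2\big|.$$
This is the familiar bound of the loss by a marginal revenue times a distance. For larger $N$, individual terms $\sigma_jE[H_j]$ can be negative, and the theorem controls only their sum.

## 5 The Median Revenue Management (MRM) Algorithm

### 5.1 Description of the Algorithm

**Initialization.** Choose a strictly positive prior $p^1$ on $\Pi$ and a number $\Lambda>0$. Set $\eta=\sqrt{\Lambda/(8T)}/(f_1C)$. The default is the uniform prior with $\Lambda=\ln|\Pi|$.

**For each season $t=1,\dots,T$:**

1. Observe $\omega^t$. For each $j<N$, let $y_j^t$ be the $p^t$-weighted median of the values $\pi_j(\omega^t)$. Let $\sigma^t(\pi)$ be the balanced signs.
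2. Implement the levels $\bar y_j^t=\max\{y_1^t,\dots,y_j^t\}$ and record the sales $u_1^t,\dots,u_N^t$.
3. Let $\tau^t$ be the smallest $j<N$ with $u_1^t+\dots+u_j^t<\bar y_j^t$. If there is none, set $\tau^t=N$.
4. For each $j<N$, set $H_j^t=f_1(2C-\bar y_j^t-\bar y_{j-1}^t)\,(q_j-\mathbf 1[\tau^t=j])$.
5. Set $p^{t+1}(\pi)\propto p^t(\pi)\exp\big(\eta\langle\sigma^t(\pi),H^t\rangle\big)$.

A season takes $O(N|\Pi|\log|\Pi|)$ operations, in addition to evaluating the rules.

### 5.2 Observability

Van Ryzin and McGill (2000) observed that fill events can be read from sales. We need this fact in the following form.

**Lemma 8.** *On every demand path, $\tau^t=\tau(y^t)$. Consequently, $H^t=H(y^t)$.*

*Proof.* For $k\le\tau(y)$ we have $m_k=0$, so Lemma 4 gives $u_1+\dots+u_k=S_k\wedge x_k$. Since $x_k\ge\bar y_k$, this total is below $\bar y_k$ exactly when $S_k$ is. Hence Step 3 returns $\tau(\bar y)=\tau(y)$. ∎

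### 5.3 Analysis of the Algorithm and Proof of Theorem 1

**Lemma 9.** *Suppose Assumption 1 holds. For every rule $\pi$ with $\ln(1/p^1(\pi))\le\Lambda$,*
$$\mathrm{Reg}_T\le6f_1C\sqrt{\Lambda T}+6f_1C\,E\sum_{t=1}^Te_t\big(\pi(\omega^t)\big).$$

*Proof.* Condition on the past and on nature's choices for season $t$. Then $y^t$ and $\sigma^t(\pi)$ are fixed, and Theorem 7 applies with $v=\pi(\omega^t)$. Using Lemma 8, summing over $t$ and taking expectations gives
$$\mathrm{Reg}_T\le E\sum_t\langle\sigma^t(\pi),H^t\rangle+6f_1C\,E\sum_te_t\big(\pi(\omega^t)\big).$$
By Lemma 3 with $G=4f_1C$, the first sum is always at most
$$\Lambda/\eta+8\eta f_1^2C^2T=\sqrt{32}\,f_1C\sqrt{\Lambda T}.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 9 with the uniform prior. If $\Pi$ is realizable, some rule has zero misfit in every season. ∎

## 6 Comparison to the Earlier Adaptive Algorithms

Let $y^*$ solve (1), let $\kappa^*=\tau(y^*)$, and define
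$$V_j(s)=f_1P\{\kappa^*\ge j,\ S_j\ge s\}-f_{j+1}.$$
This is the $j$th partial derivative of the concave umbrella of Huh and Rusmevichientong. Concavity bounds the loss by $\sum_j(y_j^*-y_j)V_j(y_j)$. Because $V_j$ depends on $y_1^*,\dots,y_{j-1}^*$, they estimate it using the current levels instead. They then bound the resulting bias by $M$ times the umbrella losses of the preceding levels. Iterating this bound produces the exponential constant.

Our signal is built from the fill events used by van Ryzin and McGill, and its later coordinates are also affected by errors in earlier levels. We never bound that effect separately. When $\tau(y)$ and $\tau(y^*)$ differ, (F1) and (F2) determine the sign at the smaller of the two indices. Only one other index is involved, and it carries no greater weight. The contamination is therefore absorbed on the same demand path.

This argument requires signs. If $\sigma_j$ were replaced by $y_j^*-y_j$, a small displacement at the first index could not absorb a large one at the second. The median is the natural aggregate for this reason: it balances signs, as a mean balances displacements.

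## 7 Extensions

### 7.1 Parametric Classes and Switching Levels

We say that $v\in[0,C]^{N-1}$ is *$\beta$-accurate* for a solution $y^*$ of (1) if
$$y_j^*\wedge C\le v_j\le (y_j^*\wedge C)+\beta\qquad\text{for all }j.$$

**Lemma 10.** *Suppose Assumption 1 holds, $D_1$ has a density bounded by $M$, and $v$ is $\beta$-accurate for $y^*$. Then there is a vector $z$ with $z\wedge C=v$ and $P\{\tau(z)\ne\tau(y^*)\}\le NM\beta$. In particular, $e(v)\le NM\beta$.*

*Proof.* Let $z_j=v_j$ if $v_j<C$, and $z_j=\max\{C,y_j^*\}$ otherwise. Then $0\le z_j-y_j^*\le\beta$. The two shortfall classes can differ only if $y_j^*\le S_j<z_j$ for some $j$. By independence, each $S_j$ has a density bounded by $M$. A union bound completes the proof. ∎

**Corollary 11.** *Suppose Assumption 1 holds and every $D_1^t$ has a density bounded by a known $M$. Let $\{\pi_\theta\}$ be a realizable class indexed by the unit ball of $\mathbb R^d$, with $\|\pi_\theta(\omega)-\pi_{\theta'}(\omega)\|_\infty\le B\|\theta-\theta'\|_2$. The MRM Algorithm, run on a suitable finite class, has*
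$$\mathrm{Reg}_T\le6f_1C\Big(\sqrt{dT\ln(3+6BNMT)}+1\Big).$$

*Proof.* Let $r=1/(1+2BNMT)$ and take an $r$-net of the ball with at most $(3/r)^d$ points. For each net point $\theta$, use the rule $(\pi_\theta+Br)\wedge C$. One of these rules is $2Br$-accurate in every season, so its total misfit is at most $1$ by Lemma 10. Apply Lemma 9 with the uniform prior and $\Lambda=d\ln(3/r)$. ∎

The net is exponentially large in $d$. The next class is also exponentially large, but its weights can be maintained implicitly.

**Corollary 12.** *Suppose the distributions are fixed in advance, Assumption 1 holds, and every $D_1^t$ has a density bounded by a known $M$. Suppose there are solutions $y^{*t}$ of (1) such that $y_j^{*t}\wedge C\ne y_j^{*,t-1}\wedge C$ for at most $J$ pairs $(j,t)$, where $J$ is known. Let $K=\lceil NMCT\rceil$. Then the MRM Algorithm can be run with $O(NK)$ operations per season so that*
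$$\mathrm{Reg}_T\le6f_1C\Big(\sqrt{(N+J)\,T\ln\big(3T(K+1)\big)}+1\Big).$$

*Proof.* Let $\omega^t=t$. Let $\Pi$ consist of all arrays $(\pi_j(t))$ with entries in the grid $\{0,C/K,\dots,C\}$. We use the fixed-share prior of Herbster and Warmuth (1998), independently for each $j$. Under this prior, $\pi_j(1)$ is uniform on the grid, and in each later season the value is redrawn uniformly with probability $1/T$.

A sequence with $J_j$ changes has prior probability at least
$$\frac{(1-1/T)^{T-1}}{K+1}\Big(\frac1{T(K+1)}\Big)^{J_j}\ge\big(3T(K+1)\big)^{-(J_j+1)}.$$
Round each $y_j^{*t}\wedge C$ up to the grid. The resulting rule has total misfit at most $1$, by Lemma 10. It meets the condition of Lemma 9 with $\Lambda=(N+J)\ln(3T(K+1))$.

The prior and the update in Step 5 both factor over $j$. Step 1 needs only the marginal distribution of each $\pi_j(t)$. To advance this marginal, multiply it by $\exp(\eta\sigma_j^tH_j^t)$, normalize, and mix in the uniform distribution with weight $1/T$. This takes $O(K)$ operations for each $j$. ∎

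The case $J=0$ includes the model of Huh and Rusmevichientong (2006).

### 7.2 Faster Rates

Both van Ryzin and McGill, and Huh and Rusmevichientong for their faster rates, require the marginal revenue to move away from zero at a linear rate. We use the following version of this condition.

**Assumption 2.** There is a known $\varepsilon>0$ such that every season has a solution $y^*$ of (1) with
$$|V_j(s)|\ge\varepsilon\,\big|s-(y_j^*\wedge C)\big|\qquad\text{for all }j<N\text{ and }s\in[0,C].$$

The *modified MRM Algorithm* changes a rule's weight only slightly when that rule is close to the levels being played. Write $\pi_j$ for $\pi_j(\omega^t)$. For $j=N-1,\dots,1$ in turn, let $y_j$ minimize the convex function
$$s\mapsto\sum_\pi p^t(\pi)\Big(|\pi_j-s|+\sum_{k=j+1}^{N-1}|\pi_k-y_k|\Big)^2$$
over the real line. The minimizer lies in $[0,C]$. Put $w_j(\pi)=\sum_{k=j}^{N-1}|\pi_k-y_k|$.

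The first-order conditions provide sign vectors $\sigma(\pi)$ such that
$$\sum_\pi p^t(\pi)\,\sigma_j(\pi)\,w_j(\pi)=0\qquad\text{for every }j. \tag{6}$$
Here all rules tied at $y_j$ receive a common value, which we take to be zero if their $w_j(\pi)$ all vanish. When $y_j=C$, no rule lies above $y_j$, so this value is nonnegative as required.

The algorithm implements $\bar y$, finds $\tau^t$ as before, and sets
$$g^t(\pi)=f_1\sum_{j<N}\sigma_j(\pi)w_j(\pi)\big(q_j-\mathbf 1[\tau^t=j]\big),\qquad p^{t+1}(\pi)=p^t(\pi)\big(1+\eta g^t(\pi)\big).$$
The prior is uniform and $\eta=\varepsilon/(8Nf_1^2)$. This form of update and its second-order analysis are due to Cesa-Bianchi et al. (2007).

**Theorem 13.** *Suppose Assumptions 1 and 2 hold. Let $\Pi$ be finite, and let it contain a rule that is $\beta$-accurate in every season for the solution in Assumption 2. If $\beta>0$, suppose also that every $D_1^t$ has a density bounded by $M$. Then the modified MRM Algorithm satisfies*
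$$\mathrm{Reg}_T\le\frac{16Nf_1^2\ln|\Pi|}{\varepsilon}+3f_1N(1+2NMC)\,\beta T.$$
*When $\beta=0$, the second term is absent.*

The proof is in Appendix B. For the parametric classes of Corollary 11, a net with $\beta$ of order $1/T$ gives regret $O(Nf_1^2d\,\varepsilon^{-1}\log T)$ as $T\to\infty$.

## 8 Concluding Remarks

When a finite rule class contains the Brumelle–McGill rule, nested protection levels can be learned from censored sales at the worst-case rate of a single uncensored quantile. The manager needs no demand forecast, and uses only one statistic from each season's sales.

Several questions remain open. The algorithm enumerates $\Pi$ unless the weights factor, and we do not give a polynomial-time method for general parametric classes. We do not know whether the factor $N$ in Theorem 13 is necessary. If every demand is integer-valued, (1) may have no solution; Theorem 7 still holds, but the misfit need not be small. Finally, our dual bound uses increasing fares, independent classes and a single resource.

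## A Proof of Theorem 2

By scaling, let $C=f_1=1$. Let $\Omega=\{1,\dots,k\}$, $n=\lfloor T/k\rfloor$ and $\gamma=1/\sqrt{8n}$. The first $kn$ seasons present each covariate $n$ times. Any remaining seasons present covariate $1$. They have nonnegative regret, and we ignore them.

Instances are indexed by $b\in\{-1,1\}^k$. For $j\ge2$, the demand $D_j$ is uniform on $[1,2]$. Under covariate $i$, the demand $D_1$ is uniform on $[2/3,1]$ with probability $(1+b_i\gamma)/2$, and uniform on $[0,1/3]$ otherwise. Then $y_1^*$ is the median of $D_1$, and $y_j^*\wedge C=1$ for $j\ge2$. Let $\Pi$ consist of the resulting $2^k$ rules.

Suppose an algorithm leaves capacity $x$ for class $1$. Its conditional expected revenue is at most
$$W(x)=\tfrac12(1-x)+E[D_1\wedge x].$$
Since $D_2\ge1$, we have $R^*=\max_xW(x)$. The function $W$ is concave, with slope $b_i\gamma/2$ on $[1/3,2/3]$. Call a season an *error* if $b_i=1$ and $x\le1/2$, or if $b_i=-1$ and $x>1/2$. Each error costs at least $\gamma/12$.

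Draw $b$ uniformly, and fix a season with covariate $i$. Given the other coordinates of $b$, the available data depend on $b_i$ only through at most $n$ Bernoulli variables with mean $(1+b_i\gamma)/2$. The relative entropy between the two possibilities is at most
$$n\gamma\ln\frac{1+\gamma}{1-\gamma}\le4n\gamma^2=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. An error therefore has probability at least $1/4$. Since $n\ge T/(2k)$, the regret averaged over $b$ is at least
$$\frac{kn\gamma}{48}\ge\frac{\sqrt{kT}}{192}\ge\frac{\sqrt{T\ln|\Pi|}}{192}.$$
Some $b$ attains this bound. ∎

## B Proof of Theorem 13

**The update.** We have $|V_j|\le f_1$, and some $s\in[0,C]$ is at distance at least $C/2$ from $y_j^*\wedge C$. Assumption 2 therefore implies $\varepsilon C\le2f_1$. Every rule has $|g^t(\pi)|\le2f_1w_1(\pi)\le2f_1NC$, so $|\eta g^t(\pi)|\le1/2$. By (6), $p^{t+1}$ is a strictly positive probability vector.

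Using $p^{T+1}(\pi)\le1$ and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain
$$\sum_{t=1}^T\big(g^t(\pi)-\eta\,g^t(\pi)^2\big)\le\frac{\ln|\Pi|}\eta. \tag{7}$$

Now let $\pi$ be the accurate rule and fix a season. Write $g=g^t(\pi)$, $\delta_j=\pi_j-y_j$, $w_j=w_j(\pi)$ and $a_j=\sigma_j(\pi)w_j$, with $\delta_N=w_N=a_N=0$ and $y_N=C$. Take $z$ from Lemma 10, or $z=y^*$ if $\beta=0$. Let $\kappa=\tau(z)$, $\kappa^*=\tau(y^*)$ and $\tau=\tau(y)$. Define
$$Q(k)=|\delta_k|\,\mathbf 1[S_k\ge y_k]+\sum_{i<k}|\delta_i|\,\mathbf 1[S_i<y_i],\qquad\Gamma=\sum_{k<N}|\delta_k|\,|V_k(y_k)|.$$

**A pathwise bound.** We claim that $Q(\kappa)\le a_\kappa-a_\tau$.

- If $\kappa=\tau$, both sides vanish.
- If $\kappa<\tau$, then $Q(\kappa)=|\delta_\kappa|$. When $y_\kappa<C$, (F2) gives $a_\kappa-a_\tau\ge w_\kappa-w_\tau\ge|\delta_\kappa|$. When $y_\kappa=C$, we have $z_\kappa>S_\kappa\ge C$, so $\delta_\kappa=0$. Moreover, $a_\kappa\ge0=a_\tau$ by (F2) and (F3).
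- If $\tau<\kappa$, then $-a_\tau=w_\tau$ by (F1), and the sum over $i$ in $Q(\kappa)$ is at most $w_\tau-w_\kappa$. This suffices when the first term of $Q(\kappa)$ vanishes. Otherwise $a_\kappa\ge0$ by (F2), and $Q(\kappa)\le w_\tau$.

**The mean of $g$.** By (1),
$$V_k(s)=f_1P\{\kappa^*=k,\ S_k\ge s\}-f_1P\{\kappa^*>k,\ S_k<s\}.$$
The first probability vanishes for $s\ge y_k^*$ and the second for $s\le y_k^*$. Hence $|V_k(s)|$ is $f_1$ times their sum, and $f_1E[Q(\kappa^*)]=\Gamma$.

Again by (1), $E[g]=f_1E[a_{\kappa^*}-a_\tau]$. The quantity $a_{\kappa^*}-a_\tau-Q(\kappa^*)$ is nonnegative when $\kappa=\kappa^*$, and it is never below $-3NC$. Lemma 10 gives
$$E[g]\ge\Gamma-3f_1N^2MC\beta. \tag{8}$$

**The square of $g$.** By Assumption 2, $\varepsilon|\delta_k|\le|V_k(y_k)|+\varepsilon\beta$. Since $|g|\le2f_1\|\delta\|_1$, the Cauchy–Schwarz inequality gives
$$\eta g^2\le\frac\varepsilon2\|\delta\|_2^2\le\frac\Gamma2+\frac{\varepsilon\beta NC}2\le\frac\Gamma2+f_1N\beta. \tag{9}$$

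**The revenue loss.** Let $\delta_k^*=(y_k^*\wedge C)-y_k$, with $\delta_N^*=0$. Apply Lemma 5 with the vector $y^*$, so that $\rho=0$. The first term of $L$ is at most $|\delta^*_{\kappa^*}|\,\mathbf 1[S_{\kappa^*}\ge y_{\kappa^*}]$.

For the second term, let $1\le i<\kappa^*$. Then $\bar y_i=y_k$ for some $k\le i$, and $S_i\ge S_k\ge y_k^*$. Thus $\bar y_i-S_i\le|\delta_k^*|\,\mathbf 1[S_k<y_k]$.

It follows that $L$ is at most $Q(\kappa^*)$ with $\delta^*$ in place of $\delta$. Consequently,
$$R^*-R(\bar y)\le\sum_{k<N}|\delta_k^*|\,|V_k(y_k)|\le\Gamma+f_1N\beta. \tag{10}$$

Taking expectations in (7) and using (8) and (9) gives
$$E\sum_{t=1}^T\Gamma_t\le\frac{2\ln|\Pi|}\eta+\big(6f_1N^2MC+2f_1N\big)\beta T.$$
Combining this with (10) and substituting $\eta=\varepsilon/(8Nf_1^2)$ proves the theorem. ∎
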